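\documentclass[times, review, 10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\hCorr}{\widehat{\mathrm{Corr}}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Manifold Dimension Separation via Multiple Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quadratic embedding (\textbf{QE}) estimator of Bi and Lafaye de Micheaux
finds the dimension $d$ of a manifold by regressing each local principal
coordinate quadratically on the preceding ones. Their main theorem says that,
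under a local model, the $F$-statistics of these regressions are bounded in
probability below $d$ and grow linearly with the neighborhood size at $d$. We
give a short, self-contained proof in which both conclusions come from one
inequality for the unsquared multiple correlation coefficient. Regression
coefficients, inverse design matrices, the central limit theorem and
fourth-moment formulas are not needed. The argument also covers symmetric
non-Gaussian noise and, with a standard eigenvector bound, principal directions
estimated from the sample.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Data recorded in a high-dimensional space $\R^p$ often vary in only a few ways.
The \emph{manifold hypothesis} expresses this by placing the observations near
a smooth manifold of dimension $d<p$, and \emph{manifold dimension estimation}
is the problem of recovering $d$ from them.

Classical approaches, including local principal component analysis
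(\textbf{Local PCA}, \citep{fukunaga}), maximum likelihood (\textbf{MLE},
\citep{levina}) and the method of two nearest neighbors (\textbf{TwoNN},
\citep{facco}), treat small neighborhoods as flat. Curvature-adjusted PCA
(\textbf{CA-PCA}, \citep{gilbert}) corrects the local eigenvalues for bending.
The quadratic embedding estimator (\textbf{QE}, \citep{bi}) of Bi and Lafaye de
Micheaux uses the bending as its signal. For each candidate dimension $j$, it
applies an $F$-test to the quadratic regression of principal coordinate $j+1$
on the first $j$ coordinates.

The guarantee for \textbf{QE} is Theorem~1 of \citep{bi}: with $K$ neighbors,
the statistic is bounded in probability when $j<d$ and is of order $K$ when
$j=d$. The only proof we know is the original one, in Appendix~H of \citep{bi}.
It treats the two cases by separate asymptotic arguments, the first of which
passes through the least squares coefficients, and it detects curvature through
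a formula for fourth moments of the uniform distribution on a ball.

Our starting point is that the cases merge if one studies the multiple
correlation coefficient $R$ instead of $R^2$. As a maximum of ordinary
correlations, $R$ is estimated with error of order $K^{-1/2}$, whatever its
value. When $R=0$, squaring gives exactly the order $K^{-1}$ that keeps the
$F$-statistic bounded.

The tools behind this observation are well established. Maximizing correlations
is the viewpoint of Hotelling's canonical analysis \citep{hotelling}, and the
limit laws of sample canonical correlations for nonnormal data are known
\citep{muirhead,eaton}. The closest precedent for our sampling inequality is due
to Avron et al.\ \citep[Lemmas~10 and~11]{avron}, who show that a near-isometry
changes canonical correlations by a small additive amount. The device of
comparing an empirical Gram matrix with the identity is used for least squares
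by Cohen et al.\ \citep{cohen}. We prove the little that we need directly.

The article makes the following contributions:
\begin{itemize}
\item \textbf{One estimate for every candidate dimension.} Both halves of the
theorem follow from a single bound, whose only probabilistic input is
Chebyshev's inequality. The bound also supplies a convergence rate at $j=d$.
\item \textbf{Curvature without moment formulas.} The covariance that detects
curvature is identified as a variance, so its positivity needs no calculation.
\item \textbf{Wider scope.} The proof allows symmetric non-Gaussian noise. It
also extends from the population PCA coordinates analyzed in \citep{bi} to the
sample PCA coordinates that \textbf{QE} uses in practice.
\end{itemize}

Section~2 fixes the model and the statistic. Section~3 explains the argument
and states the results, Section~4 compares it with the original, and Section~5
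concludes. Appendix~B contains the proof of the main theorem, and Appendix~C
that of the extension.

\section{Local Geometry}

This section recalls the setting of Appendix~H of \citep{bi}. The main symbols
are collected in Appendix~A.

\subsection{Local Graph Model}

Near one of its points, a $d$-dimensional submanifold of $\R^p$ is the graph of
a smooth map from the tangent space to the normal space. Keeping the quadratic
part of that map, and listing the tangent coordinates first, gives the model
\begin{equation}\label{eq:model}
\bm{x}=\begin{pmatrix}h\bm{z}\\ \bm{q}(h\bm{z})\end{pmatrix}+\bm{\varepsilon},
\qquad
q_\ell(\bm{z})=\bm{z}^\top Q_\ell\bm{z},\quad \ell=1,\ldots,p-d.
\end{equation}
Here $1\le d<p$, $h>0$, the matrices $Q_\ell$ are symmetric, $\bm{z}$ is uniform
on the unit ball of $\R^d$, and $\bm{\varepsilon}\sim N(\bm{0},\sigma^2I_p)$ is
independent of $\bm{z}$, with $\sigma>0$. The neighborhood consists of $K$
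independent copies of $\bm{x}$, and $K\to\infty$ with the model fixed.

Let $\mu_1$ be the largest eigenvalue of $\Gamma=\Var[\bm{q}(\bm{z})]$. As in
\citep{bi}, we assume nonzero curvature and an eigengap:
\begin{equation}\label{eq:conditions}
Q_\ell\ne0\ \text{ for some }\ell,
\qquad
\frac{h^2}{d+2}>h^4\mu_1.
\end{equation}
Both $\bm{z}$ and $\bm{x}$ have densities, and the level sets of a nonconstant
polynomial have Lebesgue measure zero. Therefore \emph{every nonconstant
polynomial in $\bm{z}$, or in $\bm{x}$, has positive variance}.

\subsection{Quadratic Regression in PCA Coordinates}

A \emph{population PCA basis} is an orthogonal matrix $V$ whose columns are
eigenvectors of $\Sigma=\Var(\bm{x})$, in order of nonincreasing eigenvalue. Fix
any such $V$ and put $\bm{x}'=V^\top\bm{x}$. For $1\le j<p$, let $\mathcal{S}_j$
be the space of polynomials of degree at most two in $x'_1,\ldots,x'_j$. It is
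spanned by $1$ and $m_j=j+\binom{j+1}{2}$ nonconstant monomials. Let $\pi_j$ be
the $L_2$ projection of $x'_{j+1}$ onto $\mathcal{S}_j$, and define $R_j\ge0$ by
\[
R_j^2=\frac{\Var(\pi_j)}{\Var(x'_{j+1})}
=1-\frac{\Var(x'_{j+1}-\pi_j)}{\Var(x'_{j+1})}.
\]
Following \citep{bi}, we write $\rho_h=R_d$. A hat denotes the same quantity
computed under the empirical distribution of the $K$ points. Thus
$\widehat R_{j,K}^2$ is the usual coefficient of determination, and the
\textbf{QE} statistic is
\begin{equation}\label{eq:F}
F_{j,K}=\frac{K-m_j-1}{m_j}\cdot
\frac{\widehat R_{j,K}^2}{1-\widehat R_{j,K}^2}.
\end{equation}
Translating the coordinates leaves $\mathcal{S}_j$, $R_j$ and $F_{j,K}$
unchanged, so the choice of origin is immaterial.

\section{Design of the New Proof}

\subsection{Goodness of Fit as a Maximal Correlation}

The residual $x'_{j+1}-\pi_j$ is uncorrelated with every $f\in\mathcal{S}_j$, so
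$\Cov(x'_{j+1},f)=\Cov(\pi_j,f)$. The Cauchy--Schwarz inequality and its
equality case then give the classical formulas
\begin{equation}\label{eq:max}
R_j=\max_{f}\,\Corr(x'_{j+1},f),
\qquad
\widehat R_{j,K}=\max_{f}\,\hCorr(x'_{j+1},f),
\end{equation}
where $f$ ranges over the nonconstant elements of $\mathcal{S}_j$. The second
formula is the first applied to the empirical distribution, and it is valid
whenever the sample variances involved are positive. Since both maxima are over
the same set, comparing them only requires comparing ordinary correlations.

\subsection{Properties and Separation}

The proof rests on one fact about the population and one about the sample. Let
$\mathcal{P}$ be the space of polynomials of degree at most two in $\bm{x}$. It
contains all the responses and regressors above.

\begin{proposition}[Correlation first appears at the true dimension]
\label{prop:population}
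Under \eqref{eq:model} and \eqref{eq:conditions}, $R_j=0$ for $1\le j<d$, and
$0<R_d<1$.
\end{proposition}

\begin{proposition}[Sampling nearly preserves every correlation]
\label{prop:sample}
There are random variables $\delta_K=\OP(K^{-1/2})$ such that, whenever
$\delta_K<1$, all nonconstant $f,g\in\mathcal{P}$ have positive sample variances
and satisfy
\[
\bigl|\hCorr(f,g)-\Corr(f,g)\bigr|\le2\delta_K.
\]
\end{proposition}

Together they yield Theorem~1 of \citep{bi} in the precise form given in its
Appendix~H, with a rate added to the convergence in probability.

\begin{theorem}[Separation at the true dimension]\label{thm:main}
Under \eqref{eq:model} and \eqref{eq:conditions}, $F_{j,K}=\OP(1)$ for
$1\le j<d$. Moreover, $\rho_h^2\in(0,1)$ and
\begin{equation}\label{eq:limit}
\frac{F_{d,K}}{K}=\frac{\rho_h^2}{m_d(1-\rho_h^2)}+\OP(K^{-1/2}).
\end{equation}
\end{theorem}

In particular, if $t_K\to\infty$ and $t_K/K\to0$, the first $j$ with
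$F_{j,K}>t_K$ is $d$ with probability tending to one.

Proposition~\ref{prop:sample} holds for all $f$ and $g$ at once, including those
chosen after seeing the data. This leads to the following extension, which plays
no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Symmetric noise and sample PCA]\label{thm:extension}
In \eqref{eq:model}, let $\bm{\varepsilon}$ be any vector independent of
$\bm{z}$ that has a density, finite eighth moments, covariance $\sigma^2I_p$,
and the same law as $-\bm{\varepsilon}$. Assume \eqref{eq:conditions}.
\begin{itemize}
\item[(a)] The conclusions of Theorem~\ref{thm:main} hold.
\item[(b)] Let $\widetilde F_{j,K}$ be the statistic \eqref{eq:F} computed in
the sample PCA coordinates of the same $K$ points. Then
$\widetilde F_{j,K}=\OP(1)$ for $1\le j<d$, and
$\Prob(cK\le\widetilde F_{d,K}\le CK)\to1$ for some constants $0<c<C$. If
$\mu_1$ is a simple eigenvalue of $\Gamma$, then $\widetilde F_{d,K}$ also
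satisfies \eqref{eq:limit}.
\end{itemize}
\end{theorem}

The noise may, for example, have independent and identically distributed
centered uniform or Laplace coordinates in any fixed orthonormal basis.

\section{Evaluation}

Three ideas in Proposition~\ref{prop:population} come from \citep{bi}: the block
form of $\Sigma$, the use of symmetry below $d$, and the choice of the first
normal quadratic form as a test regressor at $d$. Each of these steps is proved
again in Appendix~B. Table~\ref{tab:comparison} shows what happens to the rest
of the original argument.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}
>{\raggedright\arraybackslash}p{0.44\textwidth}
>{\raggedright\arraybackslash}p{0.30\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Proof in \citep{bi}} & \textbf{Present proof}\\
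\midrule
Sampling, $j<d$ &
Formula for the least squares coefficients; multivariate central limit theorem;
convergence and inversion of the design matrix; estimates of the regression and
residual sums of squares &
Chebyshev's inequality and the triangle inequality\\
\addlinespace
Sampling, $j=d$ &
A separate consistency argument, without a rate &
Covered by the same bound, with a rate\\
\addlinespace
$\rho_h>0$ &
Fourth-moment formula on the ball, then a trace inequality &
The covariance equals a variance\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The separation property of \textbf{QE} has a simple explanation. The population
multiple correlation is zero below $d$ by symmetry, it is positive at $d$ by
curvature, and sampling moves it by only $\OP(K^{-1/2})$. Like the original
theorem, our results concern one neighborhood, the local model, and candidates
$j\le d$. They do not establish consistency of the complete \textbf{QE}
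algorithm, which tests at a fixed level, consults candidates $j>d$, and averages
over overlapping neighborhoods.

\section*{Appendix A: Table of Notation}

\begin{center}
\begin{tabular}{@{}l p{0.72\textwidth}@{}}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\bm{x}$, $\bm{x}'$ & An observation in model coordinates and in population PCA
coordinates.\\
$\Sigma$, $\Gamma$ & Covariance matrices of $\bm{x}$ and $\bm{q}(\bm{z})$.\\
$\mathcal{P}$, $\mathcal{S}_j$ & Polynomials of degree at most two in $\bm{x}$
and in $\bm{x}'_{1:j}$.\\
$\pi_j$ & Population projection of $x'_{j+1}$ onto $\mathcal{S}_j$.\\
$R_j$, $\widehat R_{j,K}$ & Population and sample multiple correlations;
$\rho_h=R_d$.\\
$\|\cdot\|$ & Euclidean norm of a vector, Frobenius norm of a matrix.\\
$Y_K=\OP(a_K)$ & The sequence $Y_K/a_K$ is bounded in probability.\\
\bottomrule
\end{tabular}
\end{center}

\section*{Appendix B: Proof of the Separation Theorem}

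We begin with the population values.

\begin{proof}[Proof of Proposition~\ref{prop:population}]
The pairs $(\bm{z},\bm{\varepsilon})$ and $(-\bm{z},-\bm{\varepsilon})$ have the
same law, so \emph{odd and even square-integrable functions of
$(\bm{z},\bm{\varepsilon})$ are uncorrelated}. In particular, $\bm{z}$ and
$\bm{q}(\bm{z})$ are uncorrelated. Rotation invariance and
$\E\|\bm{z}\|^2=d/(d+2)$ give $\Var(\bm{z})=I_d/(d+2)$, and hence
\[
\Sigma=\begin{pmatrix}\frac{h^2}{d+2}I_d&0\\0&h^4\Gamma\end{pmatrix}+\sigma^2I_p.
\]
By the eigengap, $\bm{x}'_{1:d}$ is an orthogonal transform of the odd vector
$\bm{u}=h\bm{z}+\bm{\varepsilon}_{1:d}$, and
\[
x'_{d+1}=s(h\bm{z})+\bm{v}^\top\bm{\varepsilon}_{(d+1):p},
\qquad s=\bm{v}^\top\bm{q},
\]
for a unit vector $\bm{v}$ with $\Gamma\bm{v}=\mu_1\bm{v}$. Since some $q_\ell$
is nonconstant, $\mu_1\ge\max_\ell\Var[q_\ell(\bm{z})]>0$.

Let $a,b\le j<d$. Then $x'_{j+1}$ is uncorrelated with $x'_a$, because they are
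distinct principal coordinates, and with $x'_ax'_b$, because $x'_{j+1}$ is odd
and the product is even. So $R_j=0$.

At $j=d$, take the even regressor $s(\bm{u})\in\mathcal{S}_d$. It is
uncorrelated with the odd term $\bm{v}^\top\bm{\varepsilon}_{(d+1):p}$. As $s$
is a quadratic form and the noise is centered and independent of $\bm{z}$, we
have $\E[s(\bm{u})\mid\bm{z}]=s(h\bm{z})+\E[s(\bm{\varepsilon}_{1:d})]$.
Therefore
\[
\Cov\bigl(x'_{d+1},s(\bm{u})\bigr)
=\Cov\bigl(s(h\bm{z}),s(\bm{u})\bigr)
=\Var[s(h\bm{z})]=h^4\mu_1>0,
\]
and $R_d>0$. Finally, the residual $x'_{d+1}-\pi_d$ is a nonconstant polynomial
in $\bm{x}$, so it has positive variance and $R_d<1$.
\end{proof}

Next we compare the sample with the population.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Choose a basis $1,\psi_1,\ldots,\psi_N$ of $\mathcal{P}$ that is orthonormal in
$L_2$. Let $\widehat C$ be the sample covariance matrix of the $\psi_a$, and put
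$\delta_K=\|\widehat C-I_N\|$. Its entries are
$\widehat C_{ab}=\overline{\psi_a\psi_b}-\overline{\psi_a}\;\overline{\psi_b}$,
where bars denote sample means. By Chebyshev's inequality, each of these means
is within $\OP(K^{-1/2})$ of its expectation. Hence $\delta_K=\OP(K^{-1/2})$.

Standardize $f$ and $g$ to population mean zero and variance one, which changes
neither correlation. Their coefficient vectors in $\psi_1,\ldots,\psi_N$ then
have length one, so
\[
\bigl|\hCov(f,g)-\Cov(f,g)\bigr|\le\delta_K.
\]
Applied to $(f,f)$ and $(g,g)$, this bound places both sample variances, and
therefore their geometric mean $t$, in $[1-\delta_K,1+\delta_K]$. They are thus
positive when $\delta_K<1$. With $r=\hCorr(f,g)\in[-1,1]$, we have
$\hCov(f,g)=tr$, and
\[
|r-\Corr(f,g)|\le|r-tr|+|tr-\Cov(f,g)|\le2\delta_K.\qedhere
\]
\end{proof}

The main result now follows by substitution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
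The event $\delta_K<1$ has probability tending to one. On it, \eqref{eq:max} and
Proposition~\ref{prop:sample} give $|\widehat R_{j,K}-R_j|\le2\delta_K$. Thus,
for every $j$,
\[
\widehat R_{j,K}=R_j+\OP(K^{-1/2}).
\]
Insert the values from Proposition~\ref{prop:population} into \eqref{eq:F}. For
$j<d$ we get $\widehat R_{j,K}^2=\OP(K^{-1})$, so $F_{j,K}=\OP(1)$. For $j=d$,
the map $r\mapsto r^2/(1-r^2)$ is differentiable at $\rho_h\in(0,1)$, which
gives \eqref{eq:limit}.
\end{proof}

\section*{Appendix C: Proof of the Extension}

We use the following case of the Davis--Kahan theorem in the form of Yu, Wang
and Samworth \citep[Theorem~2]{yu}. Let $\Sigma$ and $\widehat\Sigma$ be
symmetric matrices, with orthogonal eigenvector matrices $V$ and $\widehat V$
ordered by nonincreasing eigenvalue. Suppose an eigenvalue of $\Sigma$ occupies
exactly the set of positions $J$ and has distance $\gamma>0$ from the remaining
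eigenvalues. Then the columns indexed by $J$ satisfy
\begin{equation}\label{eq:dk}
\|\widehat V_J-V_JO\|\le2^{3/2}\,\|\widehat\Sigma-\Sigma\|/\gamma
\quad\text{for some orthogonal matrix }O.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
(a) Appendix~B uses only the listed properties of the noise. The eighth moments
ensure that each $\psi_a\psi_b$ has finite variance.

(b) For an orthogonal matrix $U$, write $R_j(U)$ and $\widehat R_{j,K}(U)$ for
the multiple correlations in the coordinates $U^\top\bm{x}$. Neither
$\mathcal{P}$ nor $\delta_K$ depends on $U$. So, when $\delta_K<1$,
\begin{equation}\label{eq:uniform}
|\widehat R_{j,K}(U)-R_j(U)|\le2\delta_K
\quad\text{for all $U$ simultaneously.}
\end{equation}

The function $R_j(U)$ is Lipschitz. Indeed, in \eqref{eq:max} we may take $f$ to
be a combination of the $m_j$ nonconstant monomials with a unit coefficient
vector $\bm{a}$. The covariance and the two variances in the correlation are
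polynomials in $(U,\bm{a})$. On the compact set of such pairs, the variances are
positive and hence bounded away from zero. The correlation is therefore
Lipschitz in $(U,\bm{a})$, and its maximum over $\bm{a}$ is Lipschitz in $U$.

Let $\widehat\Sigma$ be the sample covariance matrix, $\widehat V$ the sample PCA
basis, and $\mathcal{V}$ the compact set of all population PCA bases.
Chebyshev's inequality gives $\|\widehat\Sigma-\Sigma\|=\OP(K^{-1/2})$. An
orthogonal change of basis within each eigenspace preserves $\mathcal{V}$, so
applying \eqref{eq:dk} to each distinct eigenvalue of $\Sigma$ shows that
$\widehat V$ is within $\OP(K^{-1/2})$ of $\mathcal{V}$. By \eqref{eq:uniform}
and the Lipschitz property,
\[
\operatorname{dist}\bigl(\widehat R_{j,K}(\widehat V),\,R_j(\mathcal{V})\bigr)
=\OP(K^{-1/2}).
\]

Proposition~\ref{prop:population} holds for every basis in $\mathcal{V}$. Hence
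$R_j(\mathcal{V})=\{0\}$ for $j<d$, and $R_d(\mathcal{V})$ is a compact subset
of $(0,1)$. If $\mu_1$ is simple, all these bases give the same space
$\mathcal{S}_d$ and the same $x'_{d+1}$ up to sign, so
$R_d(\mathcal{V})=\{\rho_h\}$. Substitution into \eqref{eq:F} proves the three
claims.
\end{proof}

\end{document}
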